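# Quantifying Theories of Determinations in the PAC Learning Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A determination states that one attribute is relevant to another. Mahadevan and Tadepalli measured what each of seven forms of determination is worth to a PAC learner. A domain theory, however, may contain many determinations, linked through attributes that the learner never sees. This paper classifies all finite theories built from the seven forms. A theory is either learnable in polynomial time, or learnable from polynomially many examples but cryptographically hard, or it requires exponentially many examples. A linear-time procedure tells which. In contrast, the degree of the polynomial cannot be computed. It can be transcendental, and its fractional part can be any algebraic number in $[0,1)$.

**Keywords:** Determinations, PAC Learning, Domain Theories, Hidden Attributes, Sample Complexity.

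## 1 Introduction

Knowing that nationality determines language lets a learner generalize from one Italian to all Italians. Statements of this kind are called *determinations* [Russell, 1986, Davies and Russell, 1987]. When a person may have several nationalities and several languages, the statement has several readings. Mahadevan and Tadepalli analyzed seven of them in the PAC model [Valiant, 1984, Mahadevan and Tadepalli, 1994]. Four make learning efficient, two do so when there are very few nationalities, and one does not do so even for a single nationality.

Their analysis treats one determination at a time, with both sides visible. We ask what happens when determinations are combined: *given a finite theory made of determinations, can the target be learned, and at what cost?* The answer cannot be read off from the parts. Two learnable determinations can form an intractable chain, and adding a third can make it tractable again.

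Our first result is a complete classification (Theorem 4). It allows cycles, several determinations for one attribute, and any set of hidden attributes. One forward-chaining test decides whether polynomially many examples suffice. A second decides whether polynomial time suffices, under a standard cryptographic assumption. Our second result is that no procedure can go on to supply the exponent (Theorem 5). Its proof uses the one form of determination that is never sufficient alone.

The closest earlier work on several determinations concerns tree-structured bias [Russell, 1988]. There the attributes are single-valued and the tree grows with the problem. Learning is then hard from random examples [Kearns and Valiant, 1989, Pitt and Warmuth, 1990] and efficient with membership queries [Tadepalli and Russell, 1998]. Here the theory is fixed, and the difficulty comes from set-valued attributes. Complete classifications are known for some kinds of syntactic bias [Dalmau, 1999, ten Cate, 2026], and similarity-based dependencies have been studied in database theory [Pomykała, 2002]. We know of no earlier learnability classification for theories of determinations.

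Theorem 5 uses the entropy method for bounding tables under functional dependencies [Gottlob *et al.*, 2012, Gogacz and Toruńczyk, 2017]. Related questions about entropy are undecidable [Li, 2023, Yashfe, 2025], and our undecidability statement may also be derivable from that work. We give an independent construction, which yields exact exponents as well.

Section 2 explains the ideas informally, and Section 3 fixes the model. Section 4 contains the results, which Sections 5 and 6 discuss. Two proofs are in the appendix.

## 2 Informal Overview of the Approach

Suppose that we see a person's nationalities and must predict the newspapers she reads. The theory connects the two through her languages, which are hidden.

A short fact about a person, such as "she is Swiss," can say three things about her languages. It can *fix* the whole set. It can supply one part of a *union*, with other facts supplying the other parts. Or it can guarantee only that her set *meets* that of every other Swiss. We propagate these three kinds of information through the theory. Even the weakest is useful: if compatriots share a language, and people who share a language read the same papers, then compatriots read the same papers.

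One further inference is possible. If the set of languages is a learnable union, and few different sets occur, then we can afford to tabulate any function of that set. This inference is always cheap in examples. It is cheap in time when the training examples contain short facts that fix the set. Such facts may involve the target itself, so determinations that point backwards from the target matter.

For the second result, we regard the elements of a hidden set as the states of a computation. The statement "people who share an $A$ share a $B$" forces each state in $A$ to have a successor in $B$. A cycle of such statements acts as an infinite loop, whose limit can be irrational.

## 3 The PAC Learning Model

### 3.1 Preliminaries

Fix a finite set $V$ of attributes. Each has a positive integer *weight* $w$. At problem size $n\ge2$, an attribute is either *wide*, with $n^w$ possible values, or *narrow*, with $w\lceil\log_2 n\rceil$ possible values.

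A *world* consists of a population $I\subseteq\{0,1\}^n$ and a nonempty set of values $a_x$ for each $a\in V$ and $x\in I$. (Some such convention is needed, since "compatriots speak alike" says nothing about the stateless.)

We also fix *inputs* $X$, *observed* attributes $O\supseteq X$, and a *target* $q\in O\setminus X$. Attributes outside $O$ are *hidden*. A training example shows $x$ and $a_x$ for all $a\in O$. A hypothesis receives $x$ and its inputs, and must return the set $q_x$. The usual case is $O=X\cup\{q\}$. Further observed attributes are privileged information in the sense of [Vapnik and Vashist, 2009].

**Definition 1** *A class of worlds is* **feasibly learnable** *if one algorithm, for every world in the class and every distribution on its population, finds with probability at least $1-\delta$ a hypothesis of error at most $\epsilon$, from a number of random examples polynomial in $n$, $1/\epsilon$ and $1/\delta$. It is* **polynomial-time learnable** *if the algorithm and its hypothesis also run in polynomial time.*

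Let $m(n)$ be the least number of examples that suffices for $\epsilon=\delta=1/10$.

### 3.2 Learnability Theorems

An *on-line* learner predicts the target of each individual and then sees its training example. We use three standard results.

**Theorem 1** [Blumer *et al.*, 1987] *If a known set of $2^d$ hypotheses contains a correct one, then returning any member consistent with $(d\ln2+\ln\frac1\delta)/\epsilon$ examples meets the error requirement of Definition 1.*

**Theorem 2** [Angluin, 1988, Littlestone, 1989] *An on-line learner with a polynomial mistake bound and polynomial time per example yields a polynomial-time PAC learner.*

**Theorem 3** [Helmbold *et al.*, 1990, Blum, 1998] *Decision lists over $N$ Boolean tests have a deterministic polynomial-time on-line learner that makes $O(N^2)$ mistakes.*

The following lower bound is also standard.

**Lemma 1** *Suppose that each of $N$ individuals has two possible training examples, with the same inputs and different targets, and that all $2^N$ combinations occur in the class. Then $m(n)>N/2$.*

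**Proof:** Take the uniform distribution and a random combination. With at most $N/2$ examples the expected error is at least $1/4$. A successful learner has expected error at most $1/5$ •

For computational hardness we assume that local pseudorandom generators [Goldreich, 2000] exist, in the form used in [Daniely and Vardi, 2021].

**Assumption 1** *For every $s>1$ there are $\kappa$ and $\Phi:\{0,1\}^\kappa\to\{0,1\}$ with the following property. Draw a secret $\sigma\in\{0,1\}^r$ and $r^s$ tuples $x$ of $\kappa$ distinct indices, all uniformly and independently. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $\Phi(\sigma_{x_1},\dots,\sigma_{x_\kappa})$ from random bits with advantage above $1/3$.*

## 4 Learnability Results

### 4.1 Theories of Determinations

For nonempty $A\subseteq V$, put $A_x=\prod_{a\in A}a_x$. This is the conjunction of the attributes in $A$. A determination has a *body* $A$ and a *head* $b\in V$. The five total forms assert the following for all individuals $x,x'$.

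| Form | Meaning |
|---|---|
| $A\succ b$ | if $A_x\cap A_{x'}\ne\emptyset$ then $b_x=b_{x'}$ |
| $A\succ_\exists b$ | if $A_x\cap A_{x'}\ne\emptyset$ then $b_x\cap b_{x'}\ne\emptyset$ |
| $A\succ_\forall b$ | if $A_x=A_{x'}$ then $b_x=b_{x'}$ |
| $A\succ_\subseteq b$ | if $A_x\subseteq A_{x'}$ then $b_x\subseteq b_{x'}$ |
| $A\succ_R b$ | $b_x=\bigcup_{y\in A_x}R(y)$, for some map $R$ independent of $x$ |

In the last case we call $b$ a *union image* of $A$.

The other two forms involve fixed polynomials $p\ge1$ and $\alpha\ge0$. The *extended* determination says that if $p(n)$ individuals have $y\in A_x$ and $z\in b_x$, then everyone with $y\in A_x$ has $z\in b_x$. For the *partial* determination, let $d_y$ be the mean of $|b_x\cap b_{x'}|/|b_{x'}|$ over ordered pairs $x\ne x'$ with $y\in A_x\cap A_{x'}$. It says that the mean of $d_y$, over those $y$ for which it is defined, is at least $1-\alpha(n)/2^n$. If there is no such $y$, it holds vacuously.

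**Definition 2** *A* **theory** *consists of attributes, inputs, observed attributes and a target, together with finitely many determinations. Its learnability is that of the class of worlds satisfying it.*

Throughout, the theory is fixed and $n$ grows. The next lemma adapts the counting of exceptions in [Mahadevan and Tadepalli, 1994].

**Lemma 2** *The determination $A\succ b$ implies its extended and partial forms. Conversely, either form implies $A\succ b$ after polynomially many individuals are deleted.*

**Proof:** See Appendix 7.1.

We therefore read extended and partial determinations as $\succ$ in what follows.

### 4.2 Two Tests

Let $S$ be the least set of attributes that contains all narrow attributes and all heads of $\succ$, and that contains the head of a $\succ_R$, $\succ_\subseteq$ or $\succ_\forall$ determination whenever it contains the body. We call these attributes *small*.

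In any world satisfying the total determinations, a small attribute takes only polynomially many distinct sets as values. This is clear for narrow attributes. The head of $A\succ b$ is fixed by any one element of $A_x$, and each remaining member of $S$ is a function of earlier members.

**Definition 3** *For $Y\subseteq V$ and $Z\subseteq S$, the* **closure** *$Cl(Y,Z)$ is the least triple of sets $F\subseteq U\subseteq M\subseteq V$ that obeys these rules.*

- (R0) $Y\subseteq U$ and $Y\cap S\subseteq F$.
- (R1) If $A\succ b$ and $A\subseteq M$, then $b\in F$.
- (R2) If $A\succ_\exists b$ and $A\subseteq M$, then $b\in M$.
- (R3) If $A\succ_R b$ and $A\subseteq U$, then $b\in U$.
- (R4) If $A\succ_R b$, $A\succ_\subseteq b$ or $A\succ_\forall b$, and $A\subseteq F$, then $b\in F$.
- (R5) $U\cap Z\subseteq F$.

The letters stand for fixed, union and meeting. Since $(S,V,V)$ obeys the rules, we always have $F\subseteq S$.

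Write $(F^+,U^+,M^+)=Cl(O,\emptyset)$. A theory passes the **sample test** if $q\in U$ in $Cl(X,S)$. It passes the **time test** if $q\in U$ in $Cl(X,F^+)$. The rules are Horn clauses, so both tests take linear time, as does attribute closure for functional dependencies [Beeri and Bernstein, 1979].

**Theorem 4** *Every theory falls into exactly one of three cases.*

*(a) It passes both tests. It is then polynomial-time learnable.*

*(b) It passes only the sample test. It is then feasibly learnable, but under Assumption 1 it is not polynomial-time learnable.*

*(c) It fails both tests. Then $m(n)=2^{\Omega(n)}$.*

The cases are exhaustive because $F^+\subseteq S$. The next two subsections prove the rest.

### 4.3 Positive Results

We first assume that all determinations are total. Appendix 7.1 removes this restriction.

A *$Y$-feature* of an individual $x$ is a statement "$y\in a$" with $a\in Y$ and $y\in a_x$, or the statement "$a$ equals the set $a_x$" with $a\in Y\cap S$. A *$Y$-term* is a set of at most $k$ such features, possibly empty, where $k=|V|^{3|V|+1}$. An individual *holds* a term if it satisfies all its features. In a given world, only polynomially many terms are held by anyone.

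**Lemma 3** *Let $(F,U,M)=Cl(Y,\emptyset)$. Every individual $x$ holds:*

*(F) a $Y$-term whose holders agree on all attributes in $F$;*

*(U) for each $a\in U$ and $z\in a_x$, a $Y$-term whose holders all have $z\in a$;*

*(M) for each $a\in M$, a $Y$-term whose holders have pairwise intersecting sets $a$.*

**Proof:** We induct on the construction of the closure, proving (F) for one attribute at a time. For a single attribute, (F) implies (U), and (U) implies (M) because sets are nonempty.

For (R0), one feature suffices. For (R1), (R2) and (R4), take the union of the terms for the members of the body and apply the determination. For (R3), choose $y\in A_x$ with $z\in R(y)$, and take the union of the terms for the coordinates of $y$. A final union handles all of $F$ at once.

There are at most $3|V|+1$ steps, and each multiplies the length by at most $|V|$ •

**Proof of Theorem 4(a):** Take a derivation of $q\in U$ in $Cl(X,F^+)$. Let $a^1,\dots,a^j$ be the attributes to which it applies (R5), in order, and put $a^{j+1}=q$. The first $j$ are small, so $a^i$ belongs to the set $U$ of $Cl(X\cup\{a^1,\dots,a^{i-1}\},\emptyset)$. Apply Lemma 3 and discard the features that concern $a^1,\dots,a^{i-1}$. This gives:

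(∗) For each $x$, $i$ and $z\in a^i_x$, the individual $x$ holds an $X$-term $T$ such that every holder of $T$ who agrees with $x$ on $a^1,\dots,a^{i-1}$ has $z\in a^i$.

Call $(a^1_x,\dots,a^j_x)$ the *signature* of $x$, and $(|a^1_x|,\dots,|a^j_x|)$ its *rank*. We order ranks lexicographically. An $O$-term is *pure* if it has holders and they all have one signature. We assign that signature and rank to the term. Since $a^1,\dots,a^j\in F^+$, everyone holds a pure term, by Lemma 3. The learner does not know which terms are pure.

The learner (Figure 1) keeps a set $E$ of pairs $(C,T)$, where $C$ is an $O$-term, $T$ is an $X$-term, and some earlier example held both. We use three notions.

- $C$ *covers* $x$ if $(C,T)\in E$ for every $X$-term $T$ held by $x$.
- The test $[C,T]$ accepts $x$ if $C$ covers $x$ and $x$ holds $T$. It needs only the inputs of $x$.
- $x$ is *familiar* if every $O$-term that it holds covers it.

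```
Function LearnByCovers (input: n);
E := {}; start a decision-list learner for each value z of q
For each individual x presented do
    Evaluate the test [C,T] on x for every (C,T) in E
    Predict the set of z whose learner says yes
    If the prediction is wrong Then
        If x is familiar
            Then give x to the learners that erred
            Else add to E all pairs (C,T) held by x,
                 and restart the learners on the enlarged set of tests
End
End LearnByCovers
```

Figure 1: A learning algorithm for theories that pass the time test

We claim that a pure term $C$ covering $x$ has either the signature of $x$ or a larger rank. Suppose that the two signatures first differ at position $i$. Given $z\in a^i_x$, take $T$ from (∗). As $C$ covers $x$, some individual holds both $C$ and $T$. That individual agrees with $x$ before position $i$, and so has $z\in a^i$. Thus $a^i_x$ is a proper subset of the $i$-th entry of the signature of $C$. This proves the claim.

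Now fix $E$ and a value $z$. Arrange the pure terms occurring in $E$ by increasing rank, and form a decision list with one block for each such $C$. The block begins with the rules "$[C,T]\to$ yes", for those $(C,T)\in E$ such that every holder of $T$ with the signature of $C$ has $z\in q$. It ends with "$[C,\emptyset]\to$ no".

A familiar $x$ is covered by its own pure term. By the claim, the first listed term $C$ that covers $x$ has the signature of $x$. The list stops in the block of $C$. If $z\in q_x$, then (∗) supplies a rule that answers yes. If $z\notin q_x$, no such rule fires. So the list is correct on all familiar individuals.

The size of $E$ is bounded by a polynomial $N$, and each restart enlarges $E$. Between restarts, each list learner makes $O(N^2)$ mistakes, by Theorem 3. The total is polynomial, and Theorem 2 applies •

**Proof of feasibility in Theorem 4(b):** Replace $O$ by $V$. Then $F^+=S$, so the modified theory passes the time test. Its on-line learner is deterministic and changes state only on mistakes.

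Present it with individuals that it misclassifies until none remain. The resulting hypothesis is correct on the whole population. It uses only names and inputs, and it is specified by a polynomially long list of examples. Hence a known set of $2^{\mathrm{poly}(n)}$ hypotheses contains a correct one, and Theorem 1 applies to the original theory •

### 4.4 Negative Results

One construction gives both lower bounds. Take two triples $F\subseteq U\subseteq M$ and $F'\subseteq U'\subseteq M'$, each closed under (R1)–(R4), such that
$$F\subseteq F'\subseteq S\quad\text{and}\quad U\cap F'\subseteq F.$$

Let the individuals be tuples of a common length, and put $code(x)=\{(j,x_j)\}_j$. Give each individual a *secret* $u(x)$ from a finite set, and a *label* $\lambda(x)\in\{0,1\}$ that depends only on $u(x)$. Let $others(x)$ be the set of all secrets except $u(x)$.

Define $a_x$ as the product of three factors, in which $*$ is a new symbol.

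1. The first is $\{*\}$ if $a\in F'$, is $\{*\}\cup others(x)$ if $a\in S\setminus F'$, and is $\{*\}\cup code(x)$ if $a\notin S$.
2. The second is $\{*\}$ if $a\in U$, is $\{*,\lambda(x)\}$ if $a\in M\setminus U$, and is $\{\lambda(x)\}$ if $a\notin M$.
3. The third is $\{*\}$ if $a\in U'$, is $\{*,u(x)\}$ if $a\in M'\setminus U'$, and is $\{u(x)\}$ if $a\notin M'$.

**Lemma 4** *If $F'=S$, or if $others$ is a union image of $code$, then these sets satisfy every determination of the theory.*

**Proof:** Give an attribute *level* 0, 1, 2 or 3 according as it lies in $F$, $F'\setminus F$, $S\setminus F'$ or $V\setminus S$. Associate with these levels the data "nothing", $\lambda(x)$, $u(x)$ and $x$. Each datum determines the earlier ones.

By inspection, $a_x$ depends only on the datum of its level, and $a_x\subseteq a_{x'}$ forces $x$ and $x'$ to agree on that datum. At level 1 this uses $U\cap F'\subseteq F$.

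*The forms $\succ_\subseteq$ and $\succ_\forall$.* The sets $F$, $F'$ and $S$ are closed under (R4). So some member of the body has level at least that of the head, and $A_x\subseteq A_{x'}$ implies $b_x=b_{x'}$.

*The form $\succ_R$.* Again some $a\in A$ has level at least that of $b$. The first factor of $b$ is then a union image of the first factor of $a$. The hypothesis of the lemma is needed only when the levels are 2 and 3.

If $b\notin U$, then by (R3) some $a\in A$ is outside $U$. The second factor of $b$ is a union image of the second factor of that $a$: send $*$ to $\emptyset$, and each label to the required set. If $b\in U$, its second factor is constant, and so is a union image of any factor. The third factor is treated in the same way.

Let $R(y)$ be the product of these three images. The three coordinates of $y$ that they use vary independently over $A_x$, so $\bigcup_{y\in A_x}R(y)=b_x$.

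*The form $\succ_\exists$.* The sets $a_x$ and $a_{x'}$ are disjoint exactly when $a\notin M$ and the labels differ, or $a\notin M'$ and the secrets differ. By (R2), if this happens for the head, it happens for a member of the body.

*The form $\succ$.* Suppose that $A_x$ meets $A_{x'}$. If the secrets agree, then $b_x=b_{x'}$ because $b\in S$. If the secrets differ, then $A\subseteq M'$, so $b\in F'$, which suffices when the labels agree. If the labels also differ, then $A\subseteq M$, so $b\in F$.

The extended and partial forms follow by Lemma 2 •

**Proof of Theorem 4(c):** Use the triples $Cl(X,S)$ and $(S,V,V)$. Let the individuals be all bit strings of length $r=\lfloor(n-3)/6\rfloor$, padded to length $n$, and let $u=\lambda$ be arbitrary.

Small attributes need at most 3 values, and the others at most $3(2r+1)\le n$. The inputs lie in $U$, so they do not depend on $\lambda$. The target is outside $U$, so it reveals $\lambda$. Lemma 1 gives $m(n)>2^{r-1}$ •

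**Proof of hardness in Theorem 4(b):** Suppose that a learner and its hypothesis run in time $n^d$ for $\epsilon=\delta=1/10$. Take $\kappa$ and $\Phi$ from Assumption 1 with $s=2d+1$, and put $n=r^2$. Use the triples $Cl(X,F^+)$ and $Cl(O,\emptyset)$. The second obeys all the rules defining the first, so $F\subseteq F'$.

As in [Daniely and Vardi, 2021], the individuals are the tuples of the generator. Put
$$u(x)=(\sigma_{x_1},\dots,\sigma_{x_\kappa}),\qquad\lambda(x)=\Phi(u(x)).$$
Then $others$ is a union image of $code$, with $R(j,i)=\{v\in\{0,1\}^\kappa:v_j\ne\sigma_i\}$. Small attributes need $O(1)$ values and the others $O(r)$. So for large $r$, Lemma 4 gives a world of size $n$.

An observed attribute lies in $U'$, and lies in $F'$ if it is small. It can therefore be computed from $x$ and $\lambda(x)$ without knowing $\sigma$. The inputs can be computed from $x$ alone, and the target reveals $\lambda(x)$.

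Given the tuples and the challenge bits, treat the bits as labels. Train on the first $r^{2d}$ tuples and test on the next $r$. Accept if the time bounds are respected and at least three quarters of the predictions are right. Generated bits are accepted with probability at least $9/10-o(1)$, and random bits with probability $o(1)$. This contradicts Assumption 1 •

### 4.5 The Degree of the Polynomial

Say that a theory has **degree** $\rho$ if $m(n)=n^{\rho+o(1)}$.

**Theorem 5** *The following hold already for theories that use only $\succ$ and $\succ_\exists$ and pass the time test.*

*(a) Every algebraic number in $[0,1)$ is the fractional part of the degree of some theory.*

*(b) Some theory has transcendental degree.*

*(c) No algorithm decides, given a theory and an integer $K$, whether the theory has degree $K$.*

All three parts come from simulating linear loops.

**Definition 4** *A* **program** *is a finite directed multigraph, with loops allowed, and with a root $o$ that has no incoming edge. Each edge carries finitely many rational linear equations in a state $t\in[0,1]^d$ and a next state $t'\in[0,1]^d$.*

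*An* **$\eta$-run** *assigns a nonempty set of states $\Pi_v$ to each node, with a single state at the root. For every edge $v\to w$ and every $t\in\Pi_v$, some $t'\in\Pi_w$ must satisfy the equations of the edge to within $\eta$. The* **value** *of the run is the first coordinate of the root state.*

**Lemma 5** *From a program and a positive integer $\Lambda$, one can compute an integer $K$ and a theory of the kind in Theorem 5 with the following property. Suppose that $\theta\in[0,1]$ and that, for all $\eta\ge0$, every $\eta$-run has value at most $\theta+\Lambda\eta$.*

*(i) If some 0-run has value $\theta$, then the theory has degree $K+\theta$.*

*(ii) If for some $\eta>0$ there is no $\eta$-run, then $m(n)=O(n^{K+\theta-\gamma})$ for some $\gamma>0$.*

**Proof:** See Appendix 7.2.

**Proof of Theorem 5(a):** Let $\theta\in[0,1)$ have algebraic degree $d$, and put $v=(1,\theta,\dots,\theta^{d-1})$. Let $\Gamma$ be the companion matrix of its minimal polynomial, so that $\Gamma v=\theta v$. Choose a large integer $\mu$, and then a rational $c$ near $\theta$, so that
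$$\mu|\theta-c|<1<\mu|\theta'-c|$$
for every other conjugate $\theta'$. The rational matrix $A=\mu(\Gamma-cI)$ is diagonalizable. It contracts $v$, and its other eigenvalues have modulus above 1.

The program has one node besides the root, and we write its state as $s=2t-1\in[-1,1]^d$. The root edge requires $s'_1=1$ and $t_1=(\Gamma s')_1$. A loop requires $s'=As$. The states $A^jv$ give a 0-run of value $\theta$.

An $\eta$-run gives a bounded sequence with $s^{j+1}=As^j+O(\eta)$. If $\ell$ is a left eigenvector whose eigenvalue $\nu$ has $|\nu|>1$, then
$$|\ell s^0|\le|\nu|^{-j}|\ell s^j|+O(\eta)$$
uniformly in $j$. Letting $j\to\infty$ shows that $s^0$ is within $O(\eta)$ of a multiple of $v$. The root equations then give $s^0=v+O(\eta)$ and value $\theta+O(\eta)$. Lemma 5(i) applies •

**Proof of Theorem 5(b):** Use states $(a,b,g,r)$ and two nodes, 1 and 2, besides the root.

| Edge | Equations |
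|---|---|
| $o\to1$ | $a'=1/8,\quad b'=0,\quad t_1=1-r'$ |
| $1\to1$ | $a'=a/2,\quad b'=(a+b)/2,\quad r=g+r'/2$ |
| $1\to2$ | $a'=a,\quad b'=b,\quad g'=g$ |
| $2\to2$ | $a'=a/3,\quad b'=b/9,\quad g'=g,\quad g=4a-b+r'$ |

Define
$$\phi(i)=\max_{j\ge0}\,(4\cdot3^{-j}-i\,9^{-j})=4-i+8\sum_{j\ge1}9^{-j}\max(0,\,i-3^j).$$
The equality holds because the lines with indices $j-1$ and $j$ cross at $i=3^j$. For integers $i\ge0$ we have $0<\phi(i)\le4$, and the maximum is attained at some $j\le i$.

In an $\eta$-run, after $i$ turns of the first loop, we have $a=2^{-i}/8+O(\eta)$ and $b=i2^{-i}/8+O(\eta)$. Since $r'\ge0$, following the second loop from there forces
$$g_i\ge2^{-i}\phi(i)/8-O((i+1)\eta).$$
Also $r_0=\sum_i2^{-i}g_i+O(\eta)$. So the value is at most $\theta+O(\eta)$, where
$$\theta=1-\frac18\sum_{i\ge0}4^{-i}\phi(i)=\frac7{18}-\frac49\sum_{j\ge1}9^{-j}4^{-3^j}.$$
Taking $g_i=2^{-i}\phi(i)/8$ and $r_i=\sum_{j\ge i}2^{i-j}g_j$ keeps all coordinates in $[0,1]$, and gives a 0-run of value $\theta$.

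The $j$-th partial sum of the last displayed series has denominator dividing $D=9^j4^{3^j}$. Its error is positive and at most $D^{-3+o(1)}$. An algebraic number has only finitely many rational approximations with denominator $D$ and nonzero error below $D^{-5/2}$ [Roth, 1955]. So $\theta$ is transcendental, and Lemma 5(i) applies •

**Proof of Theorem 5(c):** The following problem is undecidable [Paz, 1971, Blondel and Canterini, 2003]. We are given rational column-stochastic matrices $A_i$, a rational probability vector $v$, a 0/1 row vector $u$, and a rational $c\in(0,1)$. We must decide whether $uA_{i_1}\cdots A_{i_j}v>c$ for some sequence of indices.

Use one node besides the root, with state $(s,r)$. The root edge requires $t_1=0$ and $s'=v$. For each $i$, a loop requires $s'=A_is$ and $us+r'=c$. Lemma 5 applies with $\theta=0$ and $\Lambda=1$.

If no sequence exceeds $c$, the reachable vectors give a 0-run, and the degree is $K$. If some sequence exceeds $c$, then following it shows that there is no $\eta$-run for small $\eta$. In that case $m(n)=O(n^{K-\gamma})$ •

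### 4.6 A Summary of Learnability Results

Applied to a single determination, Theorem 4 recovers the learnability verdicts of [Mahadevan and Tadepalli, 1994]. Table 1 shows what changes when a hidden attribute $L$ stands between the input $P$ and the target $Q$.

| Theory | Examples | Time |
|---|---|---|
| $P\succ_\exists L,\ L\succ Q$ | polynomial | polynomial |
| $P\succ_\exists L,\ L\succ_R Q$ | exponential | exponential |
| $P\succ L,\ L\succ_\forall Q$ | polynomial | polynomial |
| $P\succ_R L,\ L\succ_\forall Q$ | exponential | exponential |
| $P\succ_R L,\ L\succ_\forall Q$, with $L$ narrow | polynomial | not polynomial (Assumption 1) |
| the previous theory and $Q\succ_\forall L$ | polynomial | polynomial |

Table 1: Some theories with one hidden attribute. Attributes are wide unless stated otherwise.

## 5 Discussion

### 5.1 What a Teacher Should Reveal

The sample test does not mention $O$. Revealing hidden attributes during training therefore never makes an infeasible theory feasible. On the other hand, revealing all of them makes every feasible theory polynomial-time learnable. The time test identifies which smaller sets suffice. Sometimes nothing more need be revealed, as in the last row of Table 1, where the target already identifies the hidden attribute.

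### 5.2 Scope of the Results

Some complexity assumption is unavoidable in Theorem 4(b). If P = NP, the short hypothesis of Section 4.3 can be found in polynomial time.

Our polynomial bounds depend on the theory, as the hardness of growing trees suggests they must. We have not treated negated attributes, or bodies in which two attributes share a value variable. Theorem 5 exhibits many possible degrees but does not characterize them all.

## 6 Conclusions

The worth of a determination depends on the theory that contains it. Six rules account for this dependence, both for polynomial sample size and, under a cryptographic assumption, for polynomial time. One algorithm learns every theory that the rules declare tractable. The exact exponent is beyond any algorithm, because cycles of $\succ_\exists$ determinations can simulate unbounded loops.

## 7 Appendix

### 7.1 Extended and Partial Determinations

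**Proof of Lemma 2:** The first statement is immediate. For the second, let $c$ and $l$ be the numbers of possible values of $A$ and $b$.

In the extended case, consider each pair $(y,z)$ for which fewer than $p$ individuals have $y\in A_x$ and $z\in b_x$, and delete those individuals. This deletes at most $cl(p-1)$ in all. If two survivors share $y$, then each value of $b$ held by one is held by everyone with $y$. So their sets agree.

In the partial case, each $y$ satisfies $1-d_y\le c\alpha/2^n$. Suppose that $y$ has $N\ge2$ holders, of whom $e$ do not have the most common set $b$. Each holder differs from at least $e$ others, so at least $Ne/2$ unordered pairs differ. In one of its two orders, such a pair has ratio at most $1-1/l$. Hence $1-d_y\ge e/(2lN)$. Since $N\le2^n$, we get $e\le2cl\alpha$. Delete these holders for every $y$ •

We now extend LearnByCovers to such theories. Total determinations survive the deletion of individuals. So after polynomially many *exceptions* are deleted, we have a world in which every determination is total. Let $B$ be the mistake bound for such worlds.

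Memorize every individual on which a mistake is made, and answer from memory if it recurs. Run LearnByCovers on the others, and restart it whenever it has made $B+1$ mistakes. Each such run must have erred on a new exception. The number of runs, the number of mistakes and the time per example are therefore polynomial. The learner is still deterministic and still changes state only on mistakes, so both proofs in Section 4.3 apply. Tables of exceptions are a standard device; see [Angluin *et al.*, 1997].

### 7.2 Simulating a Program

This section proves Lemma 5.

**Normal form.** We first move the equations onto the nodes, so that an edge merely requires certain coordinates to be *kept* unchanged. Use pairs $(t,t')$ as states, and impose $t=t'$ at each old node. Subdivide each edge by a new node that carries its equations. The edge into the new node keeps $t$, and the edge out of it keeps $t'$.

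Next, clear denominators. Replace a term $ct_i$ by $|c|$ new coordinates $t_j$, each subject to $t_j+(1-t_i)=1$. Treat constant terms likewise, using new coordinates subject to $t_j=1$. Each original equation now equates two sums of distinct coordinates. Finally, give every coordinate $t_i$ a twin $t_j$, and impose $t_i+t_j=1$ at every node.

The result has some dimension $k\ge2$. At every node, every coordinate occurs in an equation, and every equation has the form
$$\sum_{i\in G}t_i+\sum_{i\in G'}(1-t_i)=r,\tag{1}$$
with $G,G'$ disjoint and $r$ an integer between $0$ and $|G|+|G'|$.

A 0-run of the program gives a 0-run of the normal form. An $\eta$-run of the normal form, in which equations and keeping hold to within $\eta$, gives a $\Lambda'\eta$-run of the program for a computable integer $\Lambda'$. Both translations preserve the value.

**The theory.** Put $J=6k\Lambda\Lambda'+3$ and $K=2kJ$. All attributes are wide, and have weight 1 unless stated otherwise.

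The phrase "$W$ *leaves* $r$ *of* $Z$" means that we add $r$ new hidden attributes $s_1,\dots,s_r$ and the determinations $\{W,s_1,\dots,s_r\}\succ z$ for all $z\in Z$.

The theory has an input $e$ and $J$ copies of the following gadget. A copy has inputs $f_i,g_i$ for $1\le i\le k$, and a hidden attribute $W_v$ of weight $k$ for each node $v$. Its determinations are these.

- (G1) For every $v$ and $i$, $W_v$ leaves 1 of $\{f_i,g_i\}$.
- (G2) For each equation (1) at $v$, $W_v$ leaves $r$ of $\{f_i:i\in G\}\cup\{g_i:i\in G'\}$. It also leaves $|G|+|G'|-r$ of $\{g_i:i\in G\}\cup\{f_i:i\in G'\}$.
- (G3) For each edge $v\to w$, $\{W_v\}\cup\{f_i,g_i:i\text{ is not kept}\}\succ_\exists W_w$.
- (G4) $W_o$ leaves 1 of $\{g_1,e\}$.

Finally, add $X\succ q$ and set $O=X\cup\{q\}$. The time test succeeds by (R1).

**Upper bound.** Fix a world. Identify each input and each $s_j$ with its least element, and let $N$ be the number of distinct input tuples. The tuple fixes $q$. After $m$ examples the expected probability of an unseen tuple is at most $N/m$, so memorization learns from $O(N)$ examples. It remains to bound $N$.

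Retain one individual for each tuple, and choose among them uniformly. Let $H$ denote entropy, with logarithms to base $n$. In a copy, write $B_i=(f_i,g_i)$ and $B=(B_1,\dots,B_k)$, and let $B_{-i}$ be $B$ without $B_i$. Put $\Delta=2k-H(B)\ge0$. We work in a copy for which $\Delta$ is least.

Let $h$ be any random variable that always lies in the chosen individual's set $W_v$. If $W_v$ leaves $r$ of $Z$, then $(h,s_1,\dots,s_r)$ determines $Z$, so $H(Z\mid h)\le r$. In particular, (G1) gives $H(B_i\mid h)\le1$ and $H(B\mid h)\le k$. Since
$$k\ge H(h)=H(B)-H(B\mid h)+H(h\mid B),$$
we obtain
$$H(h\mid B)\le\Delta,\qquad H(B\mid h)\ge k-\Delta.\tag{2}$$
Taking $h$ uniform in $W_v$ shows that the sets are small on average:
$$\mathbb E\log|W_v|\le H(h\mid B)\le\Delta.\tag{3}$$

For general $h$, define its *state* by $t_i=H(f_i\mid h)\in[0,1]$, and put $\bar t_i=H(g_i\mid h)$. By (2) and (G1), $H(B_i\mid h)\ge1-\Delta$. Likewise, the mutual information of $B_i$ and $B_{-i}$ given $h$ is at most $1+(k-1)-(k-\Delta)=\Delta$. Thus, for $z\in\{f_i,g_i\}$,
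$$t_i+\bar t_i\ge1-\Delta,\qquad H(z\mid h,B_{-i})\ge H(z\mid h)-\Delta.\tag{4}$$

*Nodes.* By (G2), the chain rule and (4),
$$\sum_Gt_i+\sum_{G'}\bar t_i\le r+k\Delta,\qquad\sum_G\bar t_i+\sum_{G'}t_i\le|G|+|G'|-r+k\Delta.$$
Substituting $\bar t_i\ge1-t_i-\Delta$ shows that $t$ satisfies (1) to within $2k\Delta$. Adding the two inequalities and using (4) gives
$$t_i+\bar t_i\le1+3k\Delta.\tag{5}$$
This holds for every $i$, since every coordinate occurs in an equation.

*Edges.* For an edge $v\to w$, let $Y$ consist of $h$ and the blocks $B_i$ that are not kept. By (G3), the individuals compatible with one value of $Y$ have pairwise intersecting sets $W_w$. Choose a smallest of these sets, and let $h'$ be an element of its intersection with the individual's own set $W_w$. By (3), $H(h'\mid Y)\le\Delta$. For a kept $i$ and $z\in\{f_i,g_i\}$, it follows that
$$H(z\mid h')\ge H(z\mid Y)-\Delta\ge H(z\mid h,B_{-i})-\Delta\ge H(z\mid h)-2\Delta.$$
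So $t'_i\ge t_i-2\Delta$ and $\bar t'_i\ge\bar t_i-2\Delta$. With (4) and (5), the latter gives $t'_i\le t_i+(3k+3)\Delta$. Hence $|t'_i-t_i|\le6k\Delta$.

*The root.* Choose one $h$ at the root, and take the states of all possible $h$ at the other nodes. We have shown that these form a $6k\Delta$-run of the normal form. Its value therefore satisfies $t_1\le\theta+6k\Lambda\Lambda'\Delta$. By (2), (G4) and (4),
$$H(e\mid B)\le H(h\mid B)+H(e\mid h,g_1)\le\Delta+1-\bar t_1\le t_1+2\Delta.$$
The inputs of every copy have entropy at most $2k-\Delta$, so
$$\log N\le J(2k-\Delta)+H(e\mid B)\le K+\theta-\Delta.$$

This gives the upper bound in (i). If the program has no $\eta$-run, then $\Delta\ge\eta/(6k\Lambda')$ in every world, which gives (ii).

**Lower bound.** Take a 0-run of the normal form with value $\theta$, and fix a positive integer $D$. For large $n$, choose a prime $p>kD$ with $n^{1/(D+k)}/2\le p\le n^{1/(D+k)}$.

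Let every $f_i$ and $g_i$ be a singleton holding a vector in $\mathbb F_p^D$. Let $e$ be a singleton holding a vector in $\mathbb F_p^{\lfloor D\theta\rfloor}$. Create one individual for each combination of inputs.

For a state $t$, put $d_i=\lfloor Dt_i\rfloor$. In each copy, an individual's *message* for $t$ consists of:

- the tag $(d_1,\dots,d_k)$;
- the last $D-d_i$ symbols of each $f_i$;
- the first $d_i$ symbols of each $g_i$.

Let $W_v$ be the set of its messages for all $t\in\Pi_v$. There are at most $(D+1)^kp^{kD}\le n^k$ possible messages.

Suppose that two individuals share the message for $t\in\Pi_v$ and agree on the blocks that the edge $v\to w$ does not keep. Then they share the message for a successor $t'\in\Pi_w$ of $t$. So (G3) holds.

Now suppose that $W_v$ must leave $r$ of $Z$. We claim that each message omits at most $r(D+k)$ symbols of $Z$. In (G1) and (G4) it omits exactly $D$. In (G2), equation (1) shows that it omits at most $rD+k$, and none if $r=0$.

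We recover the omitted symbols by syndrome coding [Wyner, 1974]. List the symbols of $Z$ as $z_1,z_2,\dots$; there are fewer than $p$ of them. Let $s_1,\dots,s_r$ be singletons that hold, $D+k$ apiece, the sums $\sum_jz_jj^\ell$ for $0\le\ell<r(D+k)$. If two individuals share a message and these sums, their vectors $z$ differ in at most $r(D+k)$ places. The corresponding Vandermonde columns are linearly independent, so the vectors are equal. Thus (G1), (G2) and (G4) hold.

Distinct individuals have disjoint sets $X_x$, so $X\succ q$ permits arbitrary targets. Lemma 1 gives
$$\liminf_{n\to\infty}\ \log_n m(n)\ge\frac{KD+\lfloor D\theta\rfloor}{D+k}.$$
Letting $D\to\infty$ completes the proof of (i) •
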